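\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Contamination Threshold for the Tractability of Non-convex M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do outliers make a non-convex M-estimator harder to compute? We answer this question for smooth bounded losses in linear regression with Gaussian design, when a fraction $\delta$ of the responses is contaminated in a way that may depend on the covariates. Below the breakdown point $\delta_b$ there is a sharp, dimension-free threshold $\delta_c\le\delta_b$. If $\delta<\delta_c$, then from polynomially many samples the global minimizer of the empirical risk can be computed to any precision in polynomial time, for every outlier distribution and despite spurious local minima. If $\delta_c<\delta<\delta_b$, then no polynomial-time algorithm can even come within a constant distance of it, unless $\mathrm{NP}=\mathrm{RP}$. The threshold is the least contamination at which adding a pure noise covariate can lower the minimal population risk. For every loss considered, $\delta_c$ is of order $\delta_b^3$ when the loss is narrow compared with the noise. Tukey's biweight has a robust but intractable phase at all efficiencies up to about $90\%$. In contrast, a sufficiently wide Welsch loss is tractable all the way to its breakdown point.
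\end{abstract}

\section{Introduction}

A bounded loss lets a regression estimator ignore gross outliers, at the price of a non-convex objective. The classical robustness guarantees concern the global minimizer of that objective, so it matters whether this minimizer can be found. We study the question under the gross error model of Huber (1964). The observations $(x_i,y_i)\in\R^p\times\R$ are i.i.d.\ with
\begin{equation}\label{model}
y_i=\ip{\theta_0}{x_i}+\epsilon_i,\qquad \epsilon_i\mid x_i\sim(1-\delta)f_0+\delta\, g(\cdot\mid x_i),
\end{equation}
where $f_0$ is the clean noise distribution and $g$ is an arbitrary conditional distribution. The M-estimator $\hat\theta_n$ solves
\begin{equation}\label{form}
\underset{\theta}{\text{Minimize:}}\quad \hat R_n(\theta):=\frac1n\sum_{i=1}^n\rho(y_i-\ip{\theta}{x_i}),\qquad\text{subject to: }\ \|\theta\|\le r.
\end{equation}

Zhang, Mei, Shi and Xu (2019) showed that $\hat R_n$ has a single stationary point when $\delta$ is small enough. Their guarantee weakens as $\delta$ grows, and in their experiments gradient descent then begins to depend on its starting point. They concluded that contamination affects computation as well as accuracy. This leaves the main question open, since neither the failure of a sufficient condition nor the failure of gradient descent shows that a problem is hard. Does contamination really make (\ref{form}) intractable while the estimator is still robust? If so, at what level?

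We settle both questions for Gaussian design. Take model (\ref{model}) with one covariate, and offer the estimator a second covariate that is independent of everything else. With a convex loss this never lowers the population risk, by Jensen's inequality. With a bounded loss it can. Let $\delta_c$ be the least contamination ratio at which it does, capped at the breakdown point $\delta_b$. This two-covariate problem determines the complexity of (\ref{form}) in all dimensions.

First, for $\delta<\delta_c$ we give a polynomial-time algorithm that computes $\hat\theta_n$ once $n$ exceeds a polynomial in $p$ (Theorem~\ref{thm2}). It does not require a benign landscape. Second, for $\delta_c<\delta<\delta_b$ we show that locating $\hat\theta_n$ to within a constant is NP-hard, although the covariates are i.i.d.\ Gaussian. This holds at every sample size $n=\lceil p^a\rceil$ with $a>1$ (Theorem~\ref{thm3}). Third, we bound $\delta_c$ on both sides, find its exact asymptotics for narrow losses (Theorem~\ref{thm4}), and show that both $\delta_c<\delta_b$ and $\delta_c=\delta_b$ occur for standard losses.

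\subsubsection*{Related works}
On worst-case data, many robust estimators are hard to compute (Bernholt, 2005), including Tukey regression (Clarkson, Wang and Woodruff, 2019). Those reductions choose the design, and they do not identify a critical contamination level.

On random data, positive results have relied on local convexity or a benign landscape. See Loh (2017), Mei, Bai and Montanari (2018), and Zhang et al.\ (2019). For Welsch's loss, the last paper allows a contamination ratio that is exponentially small in $r^2$. Hammouda, Ndaoud and Seghouane (2025) start Welsch's estimator from median regression, and allow a sufficiently small fraction of adversarial outliers. Montanari and Saeed (2026) study when the landscape becomes trivial as $n/p$ grows. All of these need far fewer samples than our algorithm, but none has a matching hardness result. Diakonikolas, Gao, Kane, Pensia and Xie (2026) find the minimax rate for estimating $\theta_0$ in model (\ref{model}), and give statistical query lower bounds for attaining it. That is a different task from computing a given estimator.

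Several of our tools have precedents. Lemma~\ref{lem2} adapts the Hermite dimension reduction of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021), combined with slicing of the response (Li, 1991). By itself this method only approximates the minimal risk to within a fixed constant. Lemma~\ref{lem3} is a continuous analogue of the winner gap of Beier and V\"ocking (2006). The cubic form in our reduction is due to Nesterov (2003) and rests on Motzkin and Straus (1965). Polynomial optimization on the sphere was encoded in the labels of Gaussian examples by Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2023), for halfspaces with unrestricted labels. What is new here is the threshold, and the proof that the algorithm and the reduction both work right up to it. In form, the result resembles the transition of Weitz (2006) and Sly (2010) for counting independent sets.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{op}$ for the operator norm, and $\Theta=\{\theta\in\R^p:\|\theta\|\le r\}$. The pair $(X,Y)$ is a generic observation. The variables $Z$ and $W$ are standard normal, and $W$ is independent of everything else. We write $\lambda=\delta/(1-\delta)$ for the contamination odds, and likewise $\lambda_b$ and $\lambda_c$ for the odds of $\delta_b$ and $\delta_c$. Constants never depend on $n$, $p$, $\theta_0$ or $g$.

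\textbf{Organization.} Section 2 defines the threshold and treats the regime below it. Section 3 treats the regime above it and bounds the threshold. Section 4 works out two losses, and Section 5 concludes. The proofs are in the Appendix.

\section{M-estimators below the threshold}

The following assumption is in force throughout.

\begin{assumption}\label{assume1}
\begin{description}
\item[(a)] The loss $\rho:\R\to[0,1]$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\int(1-\rho)<\infty$. The score $\psi=\rho'$ and its derivative $\psi'$ are bounded by $L\ge1$ and are $L$-Lipschitz, and $\psi'(0)>0$.
\item[(b)] $x_i\sim N(0,I_p)$ and $f_0=N(0,\sigma^2)$ with $\sigma>0$.
\item[(c)] $\|\theta_0\|\le r/3$.
\end{description}
\end{assumption}

Part (a) covers the Welsch, Tukey and Geman--McClure losses after normalization. Since $g$ may contain a multiple of $f_0$, a model at level $\delta$ is also a model at every higher level.

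We define the population risk with an extra noise covariate by
\[
R(\theta,t)=\E\rho(Y-\ip{\theta}{X}-tW),\qquad R(\theta)=R(\theta,0),\qquad R^*=\inf_{\theta\in\R^p}R(\theta).
\]
Let $M(v)=1-\E\rho(\sqrt vZ)$, which decreases to $0$. The clean observations contribute $(1-\delta)\{1-M(\sigma^2+\|\theta-\theta_0\|^2+t^2)\}$ to $R(\theta,t)$, and the outliers contribute between $0$ and $\delta$. Define $\delta_b$ by
\[
\lambda_b=M(\sigma^2).
\]
For $\delta<\delta_b$, let $B(\delta)$ be the least $B>0$ with $M(\sigma^2+B^2)\le(\lambda_b-\lambda)/2$. Then
\begin{equation}\label{loc}
R(\theta,t)\ge R(\theta_0)+(\lambda_b-\lambda)/4\qquad\text{whenever }\ \|\theta-\theta_0\|^2+t^2\ge B(\delta)^2 .
\end{equation}
So the bias is at most $B(\delta)$ for every $g$. We will take $r\ge3B(\delta)$, which keeps the constraint in (\ref{form}) inactive.

If the outliers lie on a plane $y=\ip{\theta_1}{x}$, they contribute $\delta\{1-M(\|\theta-\theta_1\|^2)\}$ to $R(\theta)$. For $\delta>\delta_b$ the minimizers then go to infinity with $\theta_1$. Thus $\delta_b$ is the usual breakdown point at fixed scale (cf.\ Huber, 1984). For any $0<\delta<\delta_b$ and distant $\theta_1$, the risk is larger on the unit sphere around $\theta_1$ than at its center. Hence for large $r$, spurious local minima occur at every positive contamination level.

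\begin{definition}
A \emph{scalar model} is model (\ref{model}) with $p=1$ and $\theta_0=0$. It is \emph{unstable} if
\[
\inf_{b,t\in\R}R(b,t)<\inf_{b\in\R}R(b,0).
\]
The \emph{threshold} $\delta_c=\delta_c(\rho,\sigma)$ is the infimum of the levels $\delta<\delta_b$ at which some scalar model is unstable. If there is no such level, $\delta_c=\delta_b$.
\end{definition}

The definition is qualitative and one-dimensional. Our first theorem turns it into quantitative control of the population risk in every dimension.

\begin{theorem}\label{thm1}
Let $\delta<\delta_c$ and $r>0$. There are $c_0,\eta_0>0$, depending only on $\rho,\sigma,\delta,r$, such that the following hold for all $p$, $g$ and $\theta\in\Theta$.
\begin{description}
\item[(a)] $R(\theta,t)\ge R^*+c_0t^2$ for $0\le t\le r$.
\item[(b)] If $R(\theta)\le R^*+\eta_0$, then at most $k_0=32L^2/c_0^2$ eigenvalues of $\nabla^2R(\theta)$ are smaller than $3c_0/4$.
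\end{description}
\end{theorem}

Part (a) gives the threshold a statistical meaning. Below it, a covariate that is independent of the response and the other covariates has coefficient zero at every population minimizer. Part (b) says that near any almost optimal point, non-convexity is confined to a bounded number of directions. It does not say that the population minimizer is unique.

Three lemmas carry this over to the sample. They hold for every $\delta\le1/2$. The first is a standard uniform convergence bound.

\begin{lemma}\label{lem1}
Let $\varphi$ be bounded by $L$ and $L$-Lipschitz. Let $a_i$ be a fixed function of the $i$th observation and its outlier indicator, with $\E a_i^4\le105$. Then, with $C=C(L,r)$,
\[
\E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n a_i\varphi(y_i-\ip{\theta}{x_i})-\E a_1\varphi(y_1-\ip{\theta}{x_1})\Big|\le C\sqrt{p/n}.
\]
In particular, $\E\sup_\Theta|\hat R_n-R|\le C\sqrt{p/n}$ and $\E\sup_\Theta\|\nabla^2\hat R_n-\nabla^2R\|_{op}\le C\sqrt{p^5/n}$.
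\end{lemma}

The second finds a subspace of bounded dimension outside which the covariates act like pure noise.

\begin{lemma}\label{lem2}
For $\eta,\nu\in(0,1)$ there are a constant $C=C(\rho,r,\eta,\nu)$ and a polynomial-time algorithm with the following property. If $n\ge Cp^C$, then with probability at least $1-\nu$ it returns an orthogonal projection $\Pi$ of rank at most $C$ such that
\[
\big|R(\theta)-R(\Pi\theta,\|\theta-\Pi\theta\|)\big|\le\eta\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

The third shows that the clean observations break ties between competing minima by an inverse polynomial margin.

\begin{lemma}\label{lem3}
For $\nu\in(0,1)$ there is $C=C(\rho,\sigma,r,\nu)$ such that, for each $h>0$ and $n\ge Cp$, the set
\[
S_h=\{\theta\in\Theta:\hat R_n(\theta)\le\min\nolimits_\Theta\hat R_n+h^2/n\}
\]
has diameter at most $Cn^2h$ with probability at least $1-\nu$.
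\end{lemma}

We can now state the algorithmic half of the main result. Running times count arithmetic operations, evaluations of $\rho,\psi,\psi'$, and eigendecompositions of matrices of polynomial size.

\begin{theorem}\label{thm2}
Let $\delta<\delta_c$, $r\ge3B(\delta)$ and $\nu\in(0,1)$. There are a constant $C=C(\rho,\sigma,\delta,r,\nu)$ and a deterministic algorithm such that, for all $p,\theta_0,g$ and $n\ge Cp^C$, the following hold with probability at least $1-\nu$.
\begin{description}
\item[(a)] Problem (\ref{form}) has a unique global minimizer $\hat\theta_n$, and $\|\hat\theta_n-\theta_0\|\le B(\delta)$.
\item[(b)] For every integer $J\ge1$, the algorithm returns a point within distance $2^{-J}$ of $\hat\theta_n$ in time $Jn^C$.
\end{description}
\end{theorem}

The algorithm has three stages. It first lists a bounded number of points in the range of $\Pi$. By Theorem~\ref{thm1}(a), one of them is close to $\hat\theta_n$. Around each listed point it then searches a fine grid in the few directions of low curvature, and solves a convex problem in the others. Finally it runs gradient descent from the best point found. The exponent $C$ is large, so the theorem classifies the problem rather than supplying a practical method.

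\section{M-estimators above the threshold}

In this section an algorithm is a randomized Turing machine that may read polynomially many binary digits of the data.

\begin{theorem}\label{thm3}
Let $\sigma$ be rational, $\delta_c<\delta<\delta_b$ and $r\ge3B(\delta)$. There is $c>0$ with the following property. Fix any rational $a>1$, and let $n=\lceil p^a\rceil$ and $\theta_0=0$. Suppose that a polynomial-time algorithm, for every large $p$ and every $g$, returns with probability at least $1/2$ a point within distance $c$ of the set
\[
\{\theta\in\Theta:\hat R_n(\theta)\le\min\nolimits_\Theta\hat R_n+1/n\}.
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The probability is over both the sample and the algorithm's coins. The theorem rules out approximating $\hat\theta_n$ to a fixed accuracy, and also minimizing $\hat R_n$ to within $1/n$. No polynomial number of samples helps. By Theorem~\ref{thm2}, both tasks are easy below $\delta_c$, so the threshold is sharp.

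The mechanism is as follows. In an unstable model the estimator gains by fitting a noise covariate. With $p-1$ such covariates, every direction among them gives the same gain, so the minimizers form spheres of high dimension. A few more outliers can then place a hard objective on these spheres. By (\ref{loc}) the estimator still has bounded bias in this regime. The hardness concerns computing it, and does not prevent other procedures from estimating $\theta_0$.

It remains to locate the threshold. Define
\[
\kappa(v)=\E\psi'(\sqrt vZ),\qquad A=\sup_y\{-\psi'(y)\},\qquad C_\mu=\sup_y\{1-\rho(y)-\mu\psi'(y)\}.
\]
Here $A>0$ because $\rho$ is not convex. Gaussian integration by parts gives
\begin{equation}\label{kappa}
\kappa(v)=v^{-1}\E\big[\{1-\rho(\sqrt vZ)\}(1-Z^2)\big]=v^{-1/2}\E[Z\psi(\sqrt vZ)]>0 .
\end{equation}

\begin{theorem}\label{thm4}
\begin{description}
\item[(a)] $\lambda_c\le\kappa(\sigma^2)/A$.
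\item[(b)] For every $\mu>0$,
\[
\lambda_c\ge\min\Big\{\lambda_b,\ C_\mu^{-1}\inf_{v\ge\sigma^2}\big[M(\sigma^2)-M(v)+\mu\kappa(v)\big]\Big\}>0.
\]
\item[(c)] Let $I=(2\pi)^{-1/2}\int(1-\rho)$. As $\sigma\to\infty$ with $\rho$ fixed,
\[
\delta_b\sim\frac{I}{\sigma},\qquad\delta_c\sim\frac{I}{A\sigma^3}.
\]
\end{description}
\end{theorem}

Increasing $\sigma$ is equivalent to narrowing the loss. So every loss in our class, tuned narrowly enough, becomes intractable long before it breaks down.

\section{Examples}

\subsection{M-estimator via Welsch's loss}

Let $\rho(t)=1-e^{-\alpha t^2/2}$ (Dennis and Welsch, 1978). Up to a constant factor, this is the main example of Zhang et al.\ (2019).

\begin{corollary}\label{cor1}
Let $m=(1+\alpha\sigma^2)^{-1/2}$. Then $\lambda_b=m$, and the following hold.
\begin{description}
\item[(a)] $\displaystyle\max\Big\{\frac e2\Big(m-\frac2{3\sqrt3}\Big),\ \frac{m^3}2e^{3(1-m^2)/2}\Big\}\le\lambda_c\le\frac{m^3}2e^{3/2}$.
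\item[(b)] If $\alpha\sigma^2>e^{3/2}/2-1\approx1.24$, then $\delta_c<\delta_b$.
\item[(c)] If $\alpha\sigma^2\le1/50$, then $\delta_c=\delta_b$.
\end{description}
\end{corollary}

Since $\delta_b\to1/2$ as $\alpha\to0$, part (c) shows that for every $\delta<1/2$ some Welsch estimator is both robust and tractable. The table evaluates the corollary. The value $\alpha\sigma^2=0.2245$ gives $95\%$ Gaussian efficiency.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\alpha\sigma^2$&$0.02$&$0.1$&$0.2245$&$3$&$15$\\
\midrule
$\delta_b$&$0.498$&$0.488$&$0.475$&$0.333$&$0.200$\\
$\delta_c$&$=\delta_b$&$\ge0.435$&$\ge0.413$&$[0.161,0.219]$&$[0.030,0.034]$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{M-estimator via Tukey's biweight loss}

Let $\rho(t)=1-(1-t^2/c^2)_+^3$ (Beaton and Tukey, 1974).

\begin{corollary}\label{cor2}
With $v=\sigma^2/c^2$,
\[
\lambda_c\le\tfrac54(1-6v+15v^2),\qquad\lambda_b\ge1-3v+9v^2-15v^3 .
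\]
Moreover, $0<\delta_c<\delta_b$ whenever $c\le3.88\,\sigma$.
\end{corollary}

The constant $c=3.88\sigma$ is the standard choice for $90\%$ efficiency. At $c=3.44\sigma$, which gives $85\%$ efficiency, we get $\delta_c\le0.429$ and $\delta_b\ge0.444$. The intractable phase therefore occurs for tunings in ordinary use.

\section{Conclusions}

Contamination does change the computational complexity of non-convex M-estimation, as Zhang et al.\ (2019) suggested, and under Gaussian design it does so at a single level. That level is not the one at which spurious local minima appear. It is the one at which the loss can begin to reward fitting pure noise.

We have no closed form for $\delta_c$ in general, and our bounds do not decide whether $\delta_c=\delta_b$ at the $95\%$ tunings of the two losses. Theorem~\ref{thm2} uses Gaussian design and a sample size of high polynomial degree. The threshold for $n$ nearly proportional to $p$ may be lower, and it remains open.

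\section{Appendix}

\textbf{Proof of Theorem \ref{thm1}.}
Part (a). Fix $\delta'\in(\delta,\delta_c)$, define $\vartheta$ by $1-\delta'=(1-\vartheta)(1-\delta)$, and put $D=2r+B(\delta')$. We spend the spare contamination on outliers that reward the noise covariate but not the real one.

\emph{Claim.} There is $c_1>0$ such that, for each $t\in(0,r]$, some random variable $\xi$, dependent on $Z$, makes $Q(a,s)=\E\rho(\xi-aZ-sW)$ satisfy
\begin{equation}\label{gadget}
Q(0,t)\le\min_{|a|\le D}Q(a,0)-c_1t^2 .
\end{equation}

For $t>0$, the function $y\mapsto\rho(y)-\E\rho(y-tW)$ is continuous and integrable, has integral zero, and is negative at $0$. So its supremum $d(t)$ is positive. Also $d$ is continuous and $\liminf_{t\to0}d(t)/t^2\ge A/2$. Hence there are $c_2>0$ and points $y_t$ with
\[
\rho(y_t)-\E\rho(y_t-tW)\ge c_2t^2,\qquad0<t\le r.
\]
Since $\psi'(0)>0$, there is $c_3>0$ with $c_3a^2\le\E\rho(aZ)\le La^2/2$ for $|a|\le D$.

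For $h>0$ put $q=\Prob(|Z|\le h)$ and $\omega=Lqh^2/(2c_3)$. Fix $h$ so small that $\omega\le1$ and $L^2h^2\le2c_2c_3$. Independently of $Z$, choose one of three options, with probabilities $1/2$, $\omega/2$ and $(1-\omega)/2$. In the first, $\xi=y_t$ if $|Z|\le h$ and $\xi=\infty$ otherwise. In the second, $\xi=0$. In the third, $\xi=\infty$. Here $\rho(\infty)=1$. By Taylor's theorem and $\E[Z1_{|Z|\le h}]=0$, for $|a|\le D$,
\begin{align*}
2\{Q(a,0)-Q(0,0)\}&\ge-\tfrac12Lqh^2a^2+\omega c_3a^2=0,\\
2\{Q(0,t)-Q(0,0)\}&\le-qc_2t^2+\tfrac12\omega Lt^2\le-\tfrac12qc_2t^2 .
\end{align*}
Replacing $\infty$ by a large finite number changes each of these values of $Q$ by at most $qc_2t^2/16$. This proves the claim with $c_1=qc_2/8$.

Now write $\theta=\theta_0+be$ with $\|e\|=1$ and $0\le b\le2r$, and let $Z=\ip{e}{X}$. The pair $(Z,\epsilon)$ is a scalar model at level $\delta$, with risk $R(\theta_0+ae,s)$. With probability $\vartheta$, replace its noise by $bZ+\xi$. The result is a scalar model at level $\delta'$, with risk
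\[
R'(a,s)=(1-\vartheta)R(\theta_0+ae,s)+\vartheta Q(a-b,s).
\]
It is not unstable, and by (\ref{loc}) the minimum of $R'(a,0)$ is attained in $|a|\le B(\delta')$. Therefore
\[
(1-\vartheta)R(\theta,t)+\vartheta Q(0,t)=R'(b,t)\ge\min_{|a|\le B(\delta')}R'(a,0)\ge(1-\vartheta)R^*+\vartheta\min_{|a|\le D}Q(a,0).
\]
Together with (\ref{gadget}), this gives (a) with $c_0=\vartheta c_1$.

Part (b). Let $U=\psi'(Y-\ip{\theta}{X})$. Taylor's theorem gives $R(\theta,t)\le R(\theta)+t^2\E U/2+Lt^3/3$. Take $t=\min\{r,3c_0/(4L)\}$ and $\eta_0=c_0t^2/4$. If $R(\theta)\le R^*+\eta_0$, then (a) forces $\E U\ge c_0$. Now
\[
\nabla^2R(\theta)=(\E U)I_p+\E[U(XX^T-I_p)].
\]
For a symmetric matrix $S$ of unit Frobenius norm, $\E\ip{S}{XX^T-I_p}^2=2$. So the second term has Frobenius norm at most $\sqrt2L$. It thus has at most $32L^2/c_0^2$ eigenvalues below $-c_0/4$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem1}.}
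Symmetrize with independent signs $s_i$. The map $u\mapsto a_i\{\varphi(y_i-u/a_i)-\varphi(y_i)\}$, taken to be zero if $a_i=0$, is $L$-Lipschitz and vanishes at $0$. Apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) with $u=a_i\ip{\theta}{x_i}$. The expectation in the lemma is then at most
\[
\frac2n\E\Big|\sum_is_ia_i\varphi(y_i)\Big|+\frac{4Lr}n\E\Big\|\sum_is_ia_ix_i\Big\|\le\frac{2L(\E a_1^2)^{1/2}+4Lr(\E a_1^2\|x_1\|^2)^{1/2}}{\sqrt n}\le C\sqrt{p/n}.
\]
For the risk take $a_i=1$ and $\varphi=\rho$. For the Hessian take $a_i=x_{ij}x_{ik}$ and $\varphi=\psi'$, and sum over the $p^2$ entries. \qed

\medskip
\textbf{Proof of Lemma \ref{lem2}.}
Choose $T$ with $1-\rho(T/2)+\Prob(r|Z|>T/2)\le\eta/16$. Let $\bar Y$ be $Y$ clipped to $[-T,T]$ and rounded to a grid $z_1,\dots,z_m$ that contains $\pm T$ and has spacing at most $\eta/(16L)$. Both risks in the lemma have the form $\E\rho(Y-G)$ with $G\sim N(0,\|\theta\|^2)$. So replacing $Y$ by $\bar Y$ changes each by at most $\eta/8$. Write $\bar R$ for the risk after this replacement.

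Let $h_j$ be the orthonormal Hermite polynomials. Let $H_j(x)$ be the symmetric tensor with $\ip{H_j(x)}{u^{\otimes j}}=h_j(\ip ux)$ for unit vectors $u$. We use two standard facts: $\E\|H_j(X)\|^2\le p^j$, and
\[
\E\,h_j\big(\ip vx+\sqrt{1-\|v\|^2}\,W\big)=\ip{H_j(x)}{v^{\otimes j}},\qquad\|v\|\le1 .
\]
The tensors $T_{lj}=\E[1_{\bar Y=z_l}H_j(X)]$ are the Hermite coefficients of $\Prob(\bar Y=z_l\mid X)$. Hence $\sum_j\|T_{lj}\|^2\le1$.

Write $\theta=su$ with $\|u\|=1$ and $s\le r$, and expand $\rho(z_l-s\,\cdot)=\sum_jc_{lj}h_j$. Then $\sum_jc_{lj}^2\le1$ and $\sum_jjc_{lj}^2=s^2\E\psi(z_l-sZ)^2\le r^2L^2$. For any projection $\Pi$, Parseval's identity gives
\begin{equation}\label{herm}
\bar R(\theta)-\bar R(\Pi\theta,\|\theta-\Pi\theta\|)=\sum_{l=1}^m\sum_{j\ge1}c_{lj}\ip{T_{lj}}{u^{\otimes j}-(\Pi u)^{\otimes j}} .
\end{equation}
By Cauchy--Schwarz, the terms with $j>k$ contribute at most $2mrL/\sqrt k$ in absolute value. Fix $k$ so that this is at most $\eta/4$, and put $\gamma=\eta/(4mk^2)$.

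The algorithm computes the sample averages $\hat T_{lj}$ for $1\le j\le k$, and views each as a $p\times p^{j-1}$ matrix. It lets $\Pi$ project on the span of all their left singular vectors with singular value above $\gamma$. We have $\E\|\hat T_{lj}-T_{lj}\|^2\le p^k/n$. So if $n\ge mkp^k/(\nu\gamma^2)$, all these errors are at most $\gamma$ with probability at least $1-\nu$.

On that event, $\Pi$ has rank at most $mk(1+\gamma)^2/\gamma^2$, and $\|(I_p-\Pi)T_{lj}\|_{op}\le2\gamma$. Replace the $j$ factors $u$ by $\Pi u$ one at a time. Since $T_{lj}$ is symmetric, the $(l,j)$ term of (\ref{herm}) is at most $2j\gamma$ in absolute value. The terms with $j\le k$ therefore contribute at most $2mk^2\gamma=\eta/2$. The errors add up to at most $\eta$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem3}.}
Condition on which observations are outliers and on their values. Let $w$ list the coordinates of $x_i$ and $\epsilon_i/\sigma$ for all clean $i$. Then $w$ is a standard Gaussian vector of dimension at most $n(p+1)\le2n^2$. Write $F(\theta,w)=n\hat R_n(\theta)$ and $\Phi(w)=\min_{\theta\in\Theta}F(\theta,w)$. A clean term of $F$ is $\rho(\epsilon_i-\ip{\theta-\theta_0}{x_i})$. So, with $\partial_j=\partial/\partial w_j$, we have $|\partial_j^2F|\le K:=L\max(\sigma^2,4r^2)$.

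For $\theta,\theta'\in S_h$ and each coordinate vector $e_j$,
\begin{align*}
\Phi(w-he_j)&\le\Phi(w)+h^2-h\,\partial_jF(\theta,w)+Kh^2/2,\\
\Phi(w+he_j)&\le\Phi(w)+h^2+h\,\partial_jF(\theta',w)+Kh^2/2 .
\end{align*}
Adding these, and also exchanging $\theta$ and $\theta'$, gives
\[
h\,|\partial_jF(\theta,w)-\partial_jF(\theta',w)|\le U_j:=2\Phi(w)-\Phi(w+he_j)-\Phi(w-he_j)+(K+2)h^2 .
\]
In particular $U_j\ge0$. As a function of $w_j$ alone, $\Phi$ varies by at most $1$. The normal density $\phi$ satisfies
\[
\int|2\phi(z)-\phi(z+h)-\phi(z-h)|\,dz\le h^2\int|\phi''|\le h^2 .
\]
Hence $\E U_j\le(K+3)h^2$. By Markov's inequality, with probability at least $1-\nu/2$,
\begin{equation}\label{grad}
\|\nabla_wF(\theta,w)-\nabla_wF(\theta',w)\|_1\le\zeta:=4(K+3)n^2h/\nu\qquad\text{for all }\theta,\theta'\in S_h .
\end{equation}

Next, $\E|\psi(\sqrt vZ)|$ is bounded away from zero for $\sigma^2\le v\le\sigma^2+4r^2$. Apply Lemma~\ref{lem1} with $\varphi=|\psi|$ and $a_i$ the indicator that $i$ is clean. It gives a constant $c_4>0$ such that, with probability at least $1-\nu/2$, every $\theta\in\Theta$ has a clean index $i$ with $|\psi(y_i-\ip{\theta}{x_i})|\ge c_4$.

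Take $\theta,\theta'\in S_h$ and such an index $i$ for $\theta$. Let $\psi_i$ and $\tilde\psi_i$ be the scores of observation $i$ at $\theta$ and $\theta'$. The coordinates of (\ref{grad}) that belong to $i$ give
\[
\sigma|\psi_i-\tilde\psi_i|\le\zeta,\qquad\|\psi_i(\theta-\theta_0)-\tilde\psi_i(\theta'-\theta_0)\|\le\zeta .
\]
Therefore $c_4\|\theta-\theta'\|\le\zeta(1+2r/\sigma)$. \qed

\medskip
\textbf{Proof of Theorem \ref{thm2}.}
Take $c_0,\eta_0,k_0$ from Theorem~\ref{thm1}, and set
\[
\ell=\min\Big\{\frac r{12},\frac{c_0}{32L},\frac{\eta_0}{2L}\Big\},\qquad\eta=\min\Big\{\frac{\eta_0}2,\frac{c_0\ell^2}8,\frac{\lambda_b-\lambda}8\Big\}.
\]
For a large constant $C'$, let $G=C'n^2$, $\Lambda=C'n^3$ and $h=1/(32G^3\Lambda)$. By Lemmas~\ref{lem1}--\ref{lem3} and Markov's inequality, with probability at least $1-\nu$ the conclusion of Lemma~\ref{lem2} holds and
\[
\sup_\Theta|\hat R_n-R|\le\frac\eta2,\quad\sup_\Theta\|\nabla^2\hat R_n-\nabla^2R\|_{op}\le\frac{c_0}{16},\quad\operatorname{diam}S_h\le Gh,\quad L\sum_i\|x_i\|^3\le\Lambda .
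\]
We work on this event. Note that $R$ is $L$-Lipschitz, $\nabla^2R$ is $2L$-Lipschitz in operator norm by H\"older's inequality, and $\|\nabla^2\hat R_n\|_{op}\le\bar L:=L+c_0$ on $\Theta$.

Let $\hat\theta$ be any solution of (\ref{form}). By (\ref{loc}), $R^*$ is attained in $\Theta$, so $R(\hat\theta)\le R^*+\eta$. By (\ref{loc}) again, $\|\hat\theta-\theta_0\|\le B(\delta)$. Thus $\|\hat\theta\|\le2r/3$ and $\nabla\hat R_n(\hat\theta)=0$.

\emph{Stage 1.} By Theorem~\ref{thm1}(a) and Lemma~\ref{lem2},
\[
R^*+c_0\|\hat\theta-\Pi\hat\theta\|^2\le R(\Pi\hat\theta,\|\hat\theta-\Pi\hat\theta\|)\le R^*+2\eta .
\]
So $\|\hat\theta-\Pi\hat\theta\|\le\ell/2$. The algorithm lists an $\ell/2$-net of $\Theta\cap\operatorname{range}(\Pi)$, which has bounded size. Some net point $v^*$ satisfies $\|v^*-\hat\theta\|\le\ell$, and then $R(v^*)\le R^*+\eta_0$.

\emph{Stage 2.} For each net point $v$, let $V_v$ be spanned by the eigenvectors of $\nabla^2\hat R_n(v)$ with eigenvalue below $c_0/2$. Discard $v$ if $\dim V_v>k_0$ or $\|v\|>r-2\ell$. Otherwise, let $a$ range over a net of the ball of radius $\ell$ in $V_v$, of mesh $h/\sqrt{n\bar L}$. This net has polynomial size. For each $a$, run $O(\log n)$ steps of projected gradient descent, with step $1/\bar L$, on
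\begin{equation}\label{inner}
w\mapsto\hat R_n(v+a+w),\qquad w\in V_v^\perp,\ \|w\|\le\ell .
\end{equation}
Keep the point of least empirical risk over all $v$ and $a$. All these points lie in $\Theta$.

By Theorem~\ref{thm1}(b), $v^*$ is not discarded. Within distance $2\ell$ of $v^*$, the empirical Hessian differs from $\nabla^2\hat R_n(v^*)$ by at most $c_0/8+4L\ell\le c_0/4$. So for $v=v^*$, every function (\ref{inner}) is $c_0/4$-strongly convex and $\bar L$-smooth, and $O(\log n)$ steps minimize it to within $h^2/(2n)$. Write $\hat\theta=v^*+a^*+w^*$ with $a^*\in V_{v^*}$ and $w^*\in V_{v^*}^\perp$, and let $a$ be the net point nearest to $a^*$. Since $\nabla\hat R_n(\hat\theta)=0$, we have $\hat R_n(v^*+a+w^*)\le\hat R_n(\hat\theta)+h^2/(2n)$. Hence Stage 2 returns a point of $S_h$.

\emph{Stage 3.} Let $H=n\nabla^2\hat R_n(\hat\theta)$. The matrix function $n\nabla^2\hat R_n$ is $\Lambda$-Lipschitz. For any unit vector $e$, the point $\hat\theta+2Ghe$ lies in $\Theta$ but not in $S_h$. By Taylor's theorem,
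\[
h^2<2G^2h^2\,e^THe+\tfrac43\Lambda G^3h^3=2G^2h^2\,e^THe+h^2/24 .
\]
So $H\succeq I_p/(4G^2)$. Since $\Lambda Gh=1/(32G^2)$, it follows that $\nabla^2\hat R_n\succeq I_p/(8nG^2)$ on the ball of radius $Gh$ around $\hat\theta$. This ball contains $S_h$, so the minimizer is unique. On this ball, a gradient step of size $1/\bar L$ multiplies the distance to $\hat\theta$ by at most $1-1/(8nG^2\bar L)$. Thus $O(Jn^5)$ steps from the output of Stage 2 reach accuracy $2^{-J}$. \qed

\medskip
\textbf{Proof of Theorem \ref{thm3}.}
Consider a graph on $N$ vertices with adjacency matrix $\Gamma$ and independence number $\iota$. Let $q(x)=x^T(I_N+\Gamma)x$. We use two known results. By Motzkin and Straus (1965),
\begin{equation}\label{MS}
\iota=\max\{\|x\|_1^2/q(x):x\in[0,\infty)^N,\ x\ne0\}.
\end{equation}
By Berman and Karpinski (1999), there is a rational $\varepsilon\in(0,1/21)$ for which the following is NP-hard: given a graph of maximum degree $3$ and an integer $k$, distinguish $\iota\ge k$ from $\iota<(1-21\varepsilon)k$. Such graphs have $\iota\ge N/4$. We may assume that $N$ is large.

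\emph{Step 1: a fixed unstable model.} Choose an unstable scalar model at a rational level $\delta_1<\delta$. We first make it easy to sample. Clip the outlier noise to a long interval, and split that interval into short cells. Split the range of the covariate $Z$ into short cells and two remote tails. Use rational endpoints throughout. Given the cell of $Z$, choose a noise cell with the original conditional probabilities, rounded to rationals, and draw the noise uniformly from it. This changes the risk by an arbitrarily small amount, uniformly on $b^2+t^2\le B(\delta)^2$. By (\ref{loc}), both infima in the definition of instability are attained in this disc. So we can keep the model unstable.

Call its risk $R_1$. Since $R_1$ is Lipschitz in $t$, there are $t_0,\gamma_1>0$ with
\begin{equation}\label{gap}
R_1(b,t)\ge\min R_1+\gamma_1\qquad\text{whenever }|t|\le t_0 .
\end{equation}
Fix a rational $\vartheta\in(0,\gamma_1/4]$ with $(1-\vartheta)(1-\delta_1)\ge1-\delta$.

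Let $\rho_s(y)=\E\rho(y-sW)$. Then $\rho_s''(0)=\kappa(s^2)>0$. Also $\rho_s''(T)=s^{-2}\E[\rho(T-sW)(W^2-1)]\to0$ as $T\to\infty$, uniformly in $s\in[t_0,r]$. So we can fix an integer $T$ and $\beta_0>0$ with
\[
\beta(s):=\vartheta\{\rho_s''(0)-\rho_s''(T)\}/T\ge\beta_0,\qquad t_0\le s\le r .
\]
Note that $|\beta(s)|\le2L$ for all $s$. Put $c=\varepsilon^2t_0/8$. None of these choices depends on the graph or on $a$.

\emph{Step 2: the cubic form.} Let $p=N^d$, where $d\ge2$ is an integer with $d(a-1)\ge18$. Write $\theta=(b,w)$ and $X=(Z,X')$ in $\R\times\R^{p-1}$. Assign a coordinate $u_i$ of $w$ to each vertex, and a coordinate $z_{ij}$ to each non-adjacent pair $i<j$. The other coordinates are unused. Define
\[
f(w)=\sum_{i<j,\ \Gamma_{ij}=0}z_{ij}u_iu_j .
\]
With $x_i=u_i^2/\|u\|^2$, Cauchy--Schwarz gives
\[
|f(w)|\le\|z\|\|u\|^2\cdot\sqrt{(1-q(x))/2},
\]
with equality for a suitable direction of $z$. On the unit sphere the factor $\|z\|\|u\|^2$ has maximum $2/(3\sqrt3)$. By (\ref{MS}), the maximum of $f$ on the sphere is therefore $f^*=\frac2{3\sqrt3}\sqrt{(1-1/\iota)/2}\ge1/6$. If $f(w/\|w\|)\ge(1-N^{-2})f^*$, then each of the two factors is at least $1-N^{-2}$ times its maximum, and so
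\begin{equation}\label{good}
\|u\|\ge\|w\|/2,\qquad q(x)\le1/\iota+2/N^2 .
\end{equation}

\emph{Step 3: the data.} Let $\gamma=N^{-5}$. With probability $1-\vartheta$, draw $Y$ given $Z$ from the model of Step 1. Otherwise put $Y=SU$, where $U$ is independent and uniform on $[0,T]$. The sign $S\in\{-1,1\}$ has conditional mean, given $X$, equal to $-\gamma f(X')$ clipped to $[-1,1]$. This is an instance of (\ref{model}) at level $\delta$ with $\theta_0=0$. Any polynomial number of digits of $n$ observations can be generated in time polynomial in $N$, with total variation error $o(1)$.

If $S$ were a fair sign, the risk would be $R_2(b,\|w\|)$, where $R_2$ is the risk of a scalar model and $|R_2-R_1|\le\vartheta$. The actual risk is
\[
R(\theta)=R_2(b,\|w\|)+\frac\vartheta2\E\Big[\E[S\mid X]\,\big\{\rho(U-\ip\theta X)-\rho(-U-\ip\theta X)\big\}\Big].
\]
Clipping changes a number $y$ by at most $y^2$, and $\E f(X')^2\le N^2$. So removing the clipping costs at most $\gamma^2N^2=N^{-8}$. Each monomial of $f$ contains three distinct variables, and $\rho''$ is Lipschitz. Three Gaussian integrations by parts give
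\[
\E[f(X')\rho(y-\ip\theta X)]=-f(w)\rho'''_{s}(y),\qquad s=\|\theta\|>0.
\]
Since $\rho_s'''$ is odd, averaging over $U$ yields
\begin{equation}\label{planted}
\big|R(\theta)-R_2(b,\|w\|)+\gamma\beta(\|\theta\|)f(w)\big|\le N^{-8},\qquad\theta\in\Theta .
\end{equation}

\emph{Step 4: near-minimizers.} We have $\sqrt{p/n}\le N^{-9}$. By Lemma~\ref{lem1}, $\sup_\Theta|\hat R_n-R|\le N^{-8}$ with probability $1-O(1/N)$. On this event, every $\theta=(b,w)$ in the set of the theorem satisfies $R(\theta)\le\min_\Theta R+3N^{-8}$.

By (\ref{planted}), $R$ differs from $R_1(b,\|w\|)$ by at most $\gamma_1/4+O(N^{-5})$ on $\Theta$. Hence (\ref{gap}) forces $\|w\|>t_0$. Now compare $\theta$ with $(b,\|w\|w^*)$, where $w^*$ maximizes $f$ on the unit sphere. The two points have the same norm and the same value of $R_2$. So (\ref{planted}) gives
\[
\gamma\beta_0t_0^3\{f^*-f(w/\|w\|)\}\le5N^{-8}.
\]
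The difference in braces is $O(N^{-3})$. Thus (\ref{good}) holds, and $\|u\|\ge t_0/2$.

\emph{Step 5: decoding.} Run the assumed algorithm, and let $\tilde u$ be the vertex coordinates of its output. Reject if $\tilde u=0$. Otherwise put
\[
\tau=\frac1{\varepsilon N},\qquad\tilde x_i=\frac{\tilde u_i^2}{\|\tilde u\|^2},\qquad y_i=\min(\tilde x_i,\tau),
\]
and accept if $\|y\|_1^2/q(y)\ge(1-21\varepsilon)k$. By (\ref{MS}), we never accept when $\iota<(1-21\varepsilon)k$.

With probability at least $1/2-o(1)$, the output is within $c$ of a point as in Step 4. Then
\[
\|x-\tilde x\|_1\le2\Big\|\frac u{\|u\|}-\frac{\tilde u}{\|\tilde u\|}\Big\|\le\frac{4c}{\|u\|}\le\varepsilon^2 .
\]
Let $x_i'=\min(x_i,\tau)$, so that $\|y-x'\|_1\le\varepsilon^2$. Since $\|x\|^2\le q(x)\le5/N$, we have $\|x-x'\|_1\le\|x\|^2/\tau\le5\varepsilon$. Hence $\|y\|_1\ge1-6\varepsilon$. The entries of $(I_N+\Gamma)(y+x')$ are at most $8\tau$, and $q(x')\le q(x)$. So
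\[
q(y)\le q(x')+8\tau\varepsilon^2\le\frac1\iota+\frac2{N^2}+\frac{8\varepsilon}N\le\frac{1+9\varepsilon}\iota .
\]
Therefore $\|y\|_1^2/q(y)\ge(1-21\varepsilon)\iota$, and we accept if $\iota\ge k$. This solves an NP-hard problem in polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. \qed

\medskip
\textbf{Proof of Theorem \ref{thm4}.}
Part (a). Suppose that $\kappa(\sigma^2)/A<\lambda<\lambda_c$. Choose $y$ with $\kappa(\sigma^2)+\lambda\psi'(y)<0$, and take the scalar model whose outlier noise always equals $y$. Its risk depends only on $b^2+t^2$, and $\partial_b^2R(0,0)<0$. So $R(b,0)$ is minimized at some $b^*\ne0$, and $R(0,|b^*|)=R^*$. This contradicts Theorem~\ref{thm1}(a) with $r\ge|b^*|$.

Part (b). Take an unstable scalar model with $\lambda<\lambda_b$. By (\ref{loc}) its risk has a global minimizer $(b,t)$, and $t\ne0$. Let $v=\sigma^2+b^2+t^2$, and let $\zeta$ be the residual $\epsilon-bZ-tW$ of an outlier. Integration by parts in $W$ gives $\partial_tR=t\,\E\psi'(Y-bZ-tW)$. The conditions $\partial_tR=0$ and $R(b,t)\le R(0,0)$ now imply
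\begin{equation}\label{opt}
-\lambda\,\E\psi'(\zeta)=\kappa(v),\qquad\lambda\,\E\{1-\rho(\zeta)\}\ge M(\sigma^2)-M(v).
\end{equation}
Adding $\mu$ times the first to the second gives $\lambda C_\mu\ge M(\sigma^2)-M(v)+\mu\kappa(v)$. The right side is continuous and positive in $v$, and it tends to $M(\sigma^2)$ as $v\to\infty$. So its infimum is positive.

Part (c). Dominated convergence and (\ref{kappa}) give $M(v)\sim Iv^{-1/2}$ and $\kappa(v)\sim Iv^{-3/2}$. This proves the claim for $\delta_b$. With (a), it also gives the upper bound for $\delta_c$, and $\lambda_c<\lambda_b$ for large $\sigma$. Take unstable models with $\lambda/\lambda_c\to1$. Then $\lambda=O(\sigma^{-3})$, so the second part of (\ref{opt}) gives $M(v)/M(\sigma^2)\to1$, that is, $v/\sigma^2\to1$. The first part then gives $\lambda\ge\kappa(v)/A\sim I/(A\sigma^3)$. \qed

\medskip
\textbf{Proof of Corollary \ref{cor1}.}
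Rescale so that $\alpha=1$ and the noise variance is $v_0=\alpha\sigma^2$. Let $k(y)=e^{-y^2/2}$. Then $-\psi'(y)=(y^2-1)k(y)$, and direct calculation gives
\[
M(v)=(1+v)^{-1/2},\quad\kappa=M^3,\quad A=2e^{-3/2},\quad C_\mu=2\mu e^{(1/\mu-3)/2}\ \ (\mu\ge1/3).
\]
Also $m-u+\mu u^3\ge m-2/(3\sqrt{3\mu})$ for $u\ge0$. Part (a) follows from Theorem~\ref{thm4} with $\mu=1$ and $\mu=1/(3m^2)$, since both resulting lower bounds are below $m$. Part (b) follows from the upper bound in (a).

Part (c). Let $G(y)=(1+y^2)k(y)/2$ and $\varphi(x)=0.34(1-x/1.3)_+$. We first show that
\begin{equation}\label{point}
G(y)-k(y+x)\le e^{-1/2}-\varphi(x),\qquad x,y\ge0 .
\end{equation}
We have $G\le e^{-1/2}$ everywhere, and $G\le0.16$ on $[5/2,\infty)$. So we may assume $x\le1.3$ and $y\le5/2$.

Put $\ell=1/(e\sqrt2)$. The function $-G'(y)=y(y^2-1)k(y)/2$ is nonpositive on $[0,1]$ and log-concave on $(1,\infty)$. It equals $\ell$ at $\sqrt2$ and exceeds $\ell$ at $5/2$. Thus on $[0,5/2]$ the function $G(y)+\ell y$ is largest at $\sqrt2$, where it equals $5/(2e)<0.92$.

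The function $k(y)+\ell y$ is concave on $[0,1]$ and convex on $[1,\infty)$. Its derivative lies in $(-0.011,0)$ at $2$ and is positive at $2.05$. So on $[0,\infty)$ it is at least $k(2)+2\ell-0.05\cdot0.011>0.655$. The left side of (\ref{point}) is therefore at most $0.265+\ell x$, which proves (\ref{point}).

Suppose now that $v_0\le1/50$ and that some scalar model with $\lambda<m$ is unstable. Let $\epsilon$ be its outlier noise and $\tau=\sqrt{1+t^2}$. Then
\[
\frac{1-R(b,t)}{1-\delta}=(\tau^2+v_0+b^2)^{-1/2}+\frac\lambda\tau\,\E\,k\Big(\frac{\epsilon-bZ}\tau\Big)
\]
is maximized at a point with $\tau>1$. At that point put
\[
\beta=b/\tau,\qquad\zeta=(\epsilon-bZ)/\tau,\qquad s=\sqrt{1+v_0/\tau^2},\qquad w=s/\sqrt{s^2+\beta^2}.
\]
Stationarity in $\tau$, and comparison with $b=0$ at the same $\tau$, give
\[
\lambda\,\E[(\zeta^2-1)k(\zeta)]=w^3/s^3,\qquad\lambda\,\E[k(\zeta)-k(\zeta+\beta Z)]\ge(1-w)/s .
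\]
Add half of the first relation to the second. Since $\lambda\le1/s$ and $s^2\le1.02$, we get $\E[G(\zeta)-k(\zeta+\beta Z)]\ge1-w+w^3/2.04$. Now use $k(\zeta+\beta Z)\ge k(|\zeta|+|\beta Z|)$ and (\ref{point}) to obtain
\begin{equation}\label{contra}
w-w^3/2.04-\E\varphi(|\beta Z|)\ge1-e^{-1/2}>0.393 .
\end{equation}

Jensen's inequality for the triangular distribution on $[-a,a]$, whose variance is $a^2/6$, gives $\E(1-|Z|/a)_+\ge a(2\pi)^{-1/2}e^{-a^2/12}$. Take $a=1.3/|\beta|$ and let $\chi=s^2/\beta^2=w^2/(1-w^2)$. Then
\[
\E\varphi(|\beta Z|)\ge0.1745\sqrt\chi\,e^{-0.141\chi}=wJ(\chi),\qquad J(\chi)=0.1745\sqrt{1+\chi}\,e^{-0.141\chi},
\]
and $J$ is increasing on $[0,2]$. There are three cases.
\begin{itemize}
\item If $w\le0.6$, the left side of (\ref{contra}) is at most $0.8255w-w^3/2.04\le0.390$.
\item If $w>0.6$ and $\chi\le2$, then $J(\chi)\ge J(9/16)>0.201$. The left side is at most $\max_{w\ge0}(0.799w-w^3/2.04)<0.3927$.
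\item If $\chi>2$, including $\beta=0$, then $\E\varphi(|\beta Z|)$ is at least its value at $\chi=2$, which exceeds $0.186$. The left side is at most $0.55-0.186$.
\end{itemize}
Each case contradicts (\ref{contra}). \qed

\medskip
\textbf{Proof of Corollary \ref{cor2}.}
Rescale so that $c=1$ and the noise variance is $v$. On $[-1,1]$ we have $\psi'(t)=6(1-t^2)(1-5t^2)$, so $A=24/5$. On all of $\R$ we have $\psi'(t)\le6(1-t^2)(1-5t^2)$ and $1-\rho(t)\ge(1-t^2)^3$. Taking Gaussian expectations and using Theorem~\ref{thm4}(a) gives the two bounds.

Their difference is $\frac14-\frac92v+\frac{39}4v^2+15v^3$. This is convex for $v\ge0$, and negative at $v=0.0664$ and at $v=0.21$. So $\lambda_c<\lambda_b$ between these values. For $v\ge0.21$, (\ref{kappa}) gives $\kappa(v)\le M(v)/v<AM(v)$, and again $\lambda_c<\lambda_b$. Finally, $3.88^{-2}>0.0664$, and $\delta_c>0$ by Theorem~\ref{thm4}(b). \qed

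\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beaton, A. E. and Tukey, J. W. (1974). The fitting of power series, meaning polynomials, illustrated on band-spectroscopic data. \emph{Technometrics} 16, 147--185.
\item Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 855--881.
\item Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. \emph{Proc. ICALP}, 200--209.
\item Bernholt, T. (2005). Robust estimators are hard to compute. Technical Report 52/2005, SFB 475, Universit\"at Dortmund.
\item Clarkson, K. L., Wang, R. and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. arXiv:1905.05376.
\item Dennis, J. E. and Welsch, R. E. (1978). Techniques for nonlinear least squares and robust regression. \emph{Comm. Statist. Simulation Comput.} 7, 345--359.
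\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.
\item Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2025). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. \emph{Ann. Statist.} 12, 119--126.
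\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 866--896.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\item Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\item Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\item Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.
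\item Sly, A. (2010). Computational transition at the uniqueness threshold. \emph{Proc. FOCS}, 287--296.
\item Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{Proc. STOC}, 140--149.
\item Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
\end{list}}

\end{document}
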